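# Convergence rates of restarted hybrid conjugate gradient methods at singular minimizers beyond fourth order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a family of hybrid conjugate gradient methods near an isolated minimizer with singular Hessian. The methods use a strong Wolfe line search followed by one secant correction. They restart by Powell's test, or after a fixed number of steps exceeding twice the rank of the Hessian. On a smooth convex function that grows with the same order $q$ in all null directions, they converge linearly, however large $q$ is. If the null space is a line, convergence is linear for every analytic convex function, and faster than every power for every infinitely differentiable convex function. Without convexity, suppose that the iterates converge to a minimizer where the function has order $q$ along its valley, and that the valley leaves the null space at order $m$. The rate is then linear if $q\le 2m$ and $O(k^{-3q/(q-2m)})$ otherwise. For a one-dimensional null space, no monotone polygonal path has a better worst-case exponent. A convex polynomial in three variables shows that linear convergence can fail when the null directions have different orders.

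**Keywords** Unconstrained optimization · Hybrid conjugate gradient method · Singular minimizer · Linear convergence · Strong Wolfe conditions

**Mathematics Subject Classification** 90C30 · 65K05 · 90C06

## Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is smooth and has gradient $g$. A nonlinear conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

with $g_k=g(x_k)$. The step size is commonly required to satisfy the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|.\tag{3}$$

Write $y_k=g_{k+1}-g_k$. The six classical choices of $\beta_k$ divide $\|g_k\|^2$ or $g_k^Ty_{k-1}$ by one of $\|g_{k-1}\|^2$, $d_{k-1}^Ty_{k-1}$ and $-g_{k-1}^Td_{k-1}$. Hybrid methods switch between them. Kaelo, Mtagulwa and Thuto [9] proposed

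$$\beta_k^{PKT}=\frac{\|g_k\|^2-\theta_kg_k^Tg_{k-1}}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},\qquad \theta_k=\begin{cases}1,&0<g_k^Tg_{k-1}<\|g_k\|^2,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

They used it in the direction

$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\tag{5}$$

a form that appears in Zhang et al. [17], and restarted with $d_k=-g_k$ whenever Powell's test [14]

$$|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2\tag{6}$$

holds. They proved that $\liminf\|g_k\|=0$. Steepest descent has the same property, so this does not explain the speed of the method. Some of the large gains reported in [9] occur on problems whose Hessian is singular at the solution. On the extended Powell function, for example, the method took 41 iterations, against 224 and 947 for its competitors.

The classical local theory excludes such problems. Cohen [1] proved $n$-step quadratic convergence of restarted methods when the Hessian is positive definite, and Lenard [11] allowed line search errors. Crowder and Wolfe [2] and Powell [13] showed that convergence without restarts can be only linear. The worst-case bounds of Das Gupta et al. [4] assume strong convexity.

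At a minimizer with Łojasiewicz exponent $1-1/q$, where $q>2$, the general theory of descent methods gives the rate $O(k^{-q/(q-2)})$ [7]. For convex functions, restarted accelerated methods give $O(k^{-2q/(q-2)})$ [15]. More recently, Davis, Drusvyatskiy and Jiang [6] showed that gradient descent with occasional Polyak steps locally needs only $O(\log^2(1/\epsilon))$ gradients under fourth-order growth; see also [5]. Their analysis rests on a valley, called the ravine, along which $f$ behaves like a power of the distance. We borrow this point of view. The Polyak steps use the optimal value and may increase $f$.

In this paper, we show that a conjugate gradient method can attain a linear rate at arbitrarily high orders, with descent at every step and no knowledge of the optimal value. We add two standard devices to the scheme of [9]: a secant correction in the line search, and a restart after at most $N$ steps, where any fixed $N\ge2n-1$ suffices.

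For a smooth convex function with a unique minimizer, the rate is linear whenever all null directions of the Hessian have the same finite order. With one null direction, it is faster than every power without any growth assumption. For nonconvex functions of a single order along the valley, we bound the rate of convergent runs in terms of the bending of the valley. All rates count iterations, that is, line searches.

The method is described in the next section and analysed in Sect. 3. Section 4 contains a lower bound and a counterexample, and Sect. 5 concludes.

## A restarted hybrid conjugate gradient method

The direction (5) satisfies $g_k^Td_k=-\|g_k\|^2$ for every $\beta_k$. Hence (4) and all six classical formulas have the form

$$\beta_k=\frac{\|g_k\|^2-\theta_kg_k^Tg_{k-1}}{\|g_{k-1}\|^2+\theta_k'g_k^Td_{k-1}},\qquad\theta_k,\theta_k'\in[0,1].\tag{7}$$

Families of this kind are studied in [3]. We allow any rule for choosing $\theta_k$ and $\theta_k'$. The steps between two consecutive restarts form a *cycle*.

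**Algorithm 1** A restarted hybrid conjugate gradient method

1. Choose $x_0$, parameters $0<\delta\le1/4$ and $\delta<\sigma<1$, and cycle limits $N_1,N_2,\dots$. Set $k=0$, $i=1$ and $d_0=-g_0$. Stop whenever $g_k=0$.
2. Find any $\hat\alpha>0$ satisfying (3), and compute the secant step
$$\bar\alpha=\hat\alpha\,\frac{g_k^Td_k}{(g_k-g(x_k+\hat\alpha d_k))^Td_k}.\tag{8}$$
3. Take $\alpha_k=\bar\alpha$ if it satisfies (3), and $\alpha_k=\hat\alpha$ otherwise. Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.
4. If (6) holds or the current cycle has $N_i$ steps, set $d_k=-g_k$ and increase $i$ by one. Otherwise compute $d_k$ from (5) and (7). Go to step 2.

An exact step that satisfies (3) is unchanged by (8), and with such steps (5) reduces to (2).

We use the notation

$$\gamma_j=\|g_j\|,\quad s_j=x_{j+1}-x_j,\quad p_j=-\frac{d_j}{\gamma_j^2},\quad D_j=-g_j^Ts_j,\quad e_j=g_{j+1}^Tp_j,\quad\psi_j=\frac{g_j^Tg_{j-1}}{\gamma_j^2}.$$

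Then $|e_j|\le\sigma$ and

$$g_j^Tp_j=1,\quad s_j=-D_jp_j,\quad s_j^Ty_j=(1-e_j)D_j,\quad f(x_j)-f(x_{j+1})\ge\delta D_j.\tag{9}$$

Inside a cycle we have $|\psi_j|<0.2$ and

$$p_j=\xi_j\frac{g_j}{\gamma_j^2}+\omega_jp_{j-1},\qquad\omega_j=\frac{1-\theta_j\psi_j}{1-\theta_j'e_{j-1}},\qquad\xi_j=1-\omega_je_{j-1}.\tag{10}$$

At a restart we put $\xi_j=1$ and $\omega_j=0$. There $\|s_j\|=D_j/\gamma_j$. If $g$ has Lipschitz constant $L$ along the step, (9) therefore shows that the first step of a cycle reduces $f$ by at least $\delta(1-\sigma)\gamma_j^2/L$.

## Convergence rate of the method

**Assumption 3.1** Algorithm 1 generates an infinite sequence converging to a strict local minimizer $x^*$, near which $f$ is infinitely differentiable. The Hessian at $x^*$ has rank $r<n$.

We normalize $x^*=0$ and $f(0)=0$. Let $\mu$ be the smallest positive eigenvalue of $\nabla^2f(0)$, with $\mu=1$ if $r=0$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $C$ and $\kappa$ may change from line to line.

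Split $x=u+v$, with $u$ in the range and $v$ in the null space of $\nabla^2f(0)$. The implicit function theorem gives a smooth solution $u=\varphi(v)$ of $\nabla_uf=0$, with $\varphi(0)=0$ and $\varphi'(0)=0$. The *valley* is parametrized by $\pi(v)=v+\varphi(v)$. Put $h(v)=f(\pi(v))$ and $w(x)=u-\varphi(v)$. Near the origin, Taylor's formula and strong convexity in $u$ give

$$f(x)=h(v)+w^TA(x)w,\qquad\|w\|\lesssim\|g(x)\|,\tag{11}$$

where $A$ is smooth, symmetric and positive definite on the range of $\nabla^2f(0)$. Let $m\in\{2,3,\dots,\infty\}$ be the order of vanishing of $\varphi$ at $0$.

**Assumption 3.2** There is an even integer $q\ge4$ such that $h(v)\asymp\|v\|^q$ near $0$.

This holds automatically if $f$ is analytic and $r=n-1$. The four lemmas below use only Assumption 3.1.

Fix a constant $K$. Let $\bar x=\bar u+\bar v$ satisfy $c_0:=\|\nabla h(\bar v)\|>0$. We call a length $\ell$ *admissible* if

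$$\|\nabla^2h(v)\|\le Kc_0/\ell,\qquad\|\varphi''(v)\|^2\le Kc_0/\ell^3\qquad\text{for }\|v-\bar v\|\le\ell.\tag{12}$$

Our aim is to show that two cycles starting at $\bar x$ reduce $f$ by a fixed multiple of $c_0\ell$. Throughout, $\|\bar x\|$, $\ell$ and a parameter $\eta>0$ are sufficiently small. The first step achieves the aim unless

$$\|g(\bar x)\|^2\le\eta c_0\ell/2,\tag{13}$$

so Lemmas 3.1–3.3 assume (12) and (13). The constants in Lemmas 3.1 and 3.2 depend only on $K,\delta,\sigma,\mu$ and local bounds for the derivatives of $f$ up to order four. In particular, they do not depend on $\eta$ or on the number of steps.

Let $Q$ be the orthogonal projector onto the range of $\pi'(\bar v)$. Then $P=I-Q$ has rank $r$. Define

$$\bar g=Qg(\bar x),\qquad c=\|\bar g\|,\qquad E=c\ell,\qquad\lambda=\sqrt{c/\ell},$$

$$\mathcal B=\{x:\|x-\bar x\|\le\ell,\ \|P(x-\bar x)\|\le\sqrt E\}.$$

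Note that $\sqrt E=\lambda\ell\le\lambda$ and $\lambda\sqrt E=c$. By continuity, $P\nabla^2f(x)P\succeq\frac\mu2P$ near $0$.

**Lemma 3.1** *We have $c_0/2\le c\le2c_0$, $\|g(\bar x)\|^2\le\eta E$ and $\lambda^2\le\eta$. For $x,x'\in\mathcal B$ and all vectors $s,z$,*

$$\begin{aligned}|s^T(\nabla^2f(x)-P\nabla^2f(x')P)z|\lesssim{}&\|x-x'\|\|Ps\|\|Pz\|+\lambda\|Ps\|\|z\|\\&+\lambda\|s\|\|Pz\|+\lambda^2\|s\|\|z\|.\end{aligned}\tag{14}$$

*If $\|x-\bar x\|\le4\eta\ell$ and $f(x)\le f(\bar x)$, then*

$$\|P(x-\bar x)\|+\|g(x)\|\lesssim\sqrt{\eta E},\qquad\|Qg(x)-\bar g\|\lesssim\sqrt\eta\,c.\tag{15}$$

*Proof* A unit vector in the range of $Q$ has the form $z=\pi'(\bar v)z_0$, with $\|z_0\|$ close to one. The derivative $w'(x)z=(\varphi'(\bar v)-\varphi'(v))z_0$ vanishes at $\bar x$. By (11) and (13),

$$z^Tg(\bar x)=z_0^T\nabla h(\bar v)+O(c_0\ell).$$

Hence $c_0/2\le c\le2c_0$. It follows that $c^2\le\|g(\bar x)\|^2\le\eta E$, and so $\lambda^2\le\eta$.

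On $\mathcal B$, (12) and Taylor expansion of $w$ at $\bar x$ give

$$\|\nabla^2h\|\lesssim\lambda^2,\qquad\|w''\|\lesssim\lambda/\ell,\qquad\|w'Q\|\lesssim\lambda,\qquad\|w\|\lesssim\lambda\ell.$$

Differentiating (11) twice, we obtain $\|\nabla^2f\,Q\|\lesssim\lambda$ and $\|Q\nabla^2f\,Q\|\lesssim\lambda^2$ on $\mathcal B$. Since the Hessian is Lipschitz, (14) follows.

For the last assertion, put $x'=\bar x+Q(x-\bar x)\in\mathcal B$. The Hessian bounds give $f(x')\ge f(\bar x)-C\eta E$ and $\|Pg(x')\|\lesssim\sqrt{\eta E}$. Thus

$$C\eta E\ge f(x)-f(x')\ge-C\sqrt{\eta E}\,\|x-x'\|+\tfrac\mu4\|x-x'\|^2.$$

So $\|P(x-\bar x)\|\lesssim\sqrt{\eta E}$ and $x\in\mathcal B$. Integrating the Hessian from $\bar x$ to $x$ gives the rest of (15). □

Number the iterates of a cycle from zero. We call its steps $0,\dots,k$ a *slow run* if

$$\|x_0-\bar x\|\le2\eta\ell,\qquad f(x_0)\le f(\bar x),\qquad D_0+\dots+D_k\le\eta E.\tag{16}$$

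The next proof shows that, up to constants, the gradient norms in a slow run first fall geometrically and then rise geometrically.

**Lemma 3.2** *A slow run satisfies $\|x_{k+1}-x_0\|\le2\eta\ell$, $\gamma_{k+1}\ge c/2$ and $k+1\lesssim\log(1/\lambda)$. If (6) holds at the index $k+1$, then $\gamma_{k+1}^2\lesssim\lambda\gamma_0^2$.*

*Proof* Put $T_j=\sum_{i\le j}\gamma_i^{-2}$ and $\chi_j=c^2T_j$. We argue by induction on $k$, with the hypothesis

$$\sum_{j=1}^k\Big(\frac{T_{j-1}}{T_j}|\psi_j|+|e_{j-1}|\Big)\le\nu,\tag{17}$$

where $\nu$ is a small absolute constant. It is trivial for $k=0$. Assuming it, we prove the assertions and then (17) for $k+1$. Unless stated otherwise, $0\le j\le k$.

*Step 1: location of the iterates.* By (10), $p_j$ is a positive combination of $g_0,\dots,g_j$. If $t_j$ is the sum of its coefficients, then for $j\ge1$

$$t_j=\omega_jt_{j-1}+\frac{\xi_j}{\gamma_j^2},\qquad\|p_j\|^2=\omega_j^2\|p_{j-1}\|^2+\frac{1-\omega_j^2e_{j-1}^2}{\gamma_j^2}.$$

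Let $R_j$ be either $t_j/T_j$ or $\|p_j\|^2/T_j$. Then $R_0=1$, and as long as $R_{j-1}\le2$,

$$|R_j-1|\le|R_{j-1}-1|+C\Big(\frac{T_{j-1}}{T_j}|\psi_j|+|e_{j-1}|\Big)$$

with an absolute constant $C$. We fix $\nu$ so that $|R_j-1|\le0.01$.

Suppose that $x_0,\dots,x_j$ satisfy (15), as $x_0$ does. For small $\eta$ we have $\|Qg_i-\bar g\|\le0.01c$ for $i\le j$, and so $\|Qp_j-t_j\bar g\|\le0.01ct_j$. The inequality $\|Qp_j\|\le\|p_j\|$ now gives

$$\chi_j\le1.1,\qquad\|p_j\|\le2/c.\tag{18}$$

Therefore $\sum_{i\le j}\|s_i\|\le2\eta\ell$, and Lemma 3.1 applies to $x_{j+1}$. By induction, (15) holds at $x_0,\dots,x_{k+1}$. In particular, $0.99c\le\gamma_j\lesssim\sqrt{\eta E}$ for $j\le k+1$.

*Step 2: size of the steps.* Put $H=P\nabla^2f(x_0)P$ and $\zeta_j=\lambda\sqrt{D_jT_j}$. Then

$$\lambda\|s_j\|\asymp\zeta_j\sqrt{D_j},\qquad\zeta_j\lesssim\sqrt{D_j/E}\le\sqrt\eta.$$

Integrating (14) along the step gives $|s_j^Ty_j-s_j^THs_j|\lesssim\sqrt\eta\,(\|Ps_j\|^2+D_j)$. We have $s_j^Ty_j\asymp D_j$ and $s_j^THs_j\asymp\|Ps_j\|^2$. With a second use of (14), it follows that

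$$\|Ps_j\|^2\asymp D_j,\qquad\|y_j-Hs_j\|\lesssim\sqrt{\eta D_j},\qquad\|y_j\|^2\lesssim D_j.\tag{19}$$

For $j\ge1$ the test (6) fails, so $0.6\gamma_j^2\le\|y_{j-1}\|^2\lesssim D_{j-1}$. Since $\|Pp_i\|\asymp D_i^{-1/2}$, (10) gives $D_j^{-1/2}\lesssim1/\gamma_j$. This also holds for $j=0$. Using $\gamma_{j+1}\le\gamma_j+\|y_j\|$, we get

$$\gamma_j^2+\gamma_{j+1}^2\lesssim D_j.\tag{20}$$

*Step 3: the line search.* Let $\Phi(t)=f(x_j+ts_j)$, and let $\hat t$ and $\bar t$ correspond to $\hat\alpha$ and $\bar\alpha$. One of them equals $1$, so both lie in $[0,1/(1-\sigma)]$. On this interval $x_j+ts_j\in\mathcal B$. As $\sqrt{D_j}\le\lambda$, we have $\|s_j\|\lesssim\zeta_j$. By (14) with $x'=x_j$, the oscillation of $\Phi''$ is $O(\zeta_jD_j)$. Comparing $\Phi'$ with its linear interpolant at $0$ and $\hat t$ gives

$$\Phi'(t)=-D_j(1-t/\bar t)+O(\zeta_jD_j).$$

Hence $|\Phi'(\bar t)|\lesssim\zeta_jD_j$ and $\Phi(0)-\Phi(\bar t)=(\frac12+O(\zeta_j))\bar tD_j$. The secant step is therefore accepted, and

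$$|e_j|\lesssim\zeta_j.\tag{21}$$

*Step 4: the two phases.* Let $W_j=g_j^TH^+g_j$, where $H^+$ is the pseudoinverse, so that $0\le W_j\lesssim\gamma_j^2$. Step 1 gives $|g_i^TQp_j-\chi_j|\le0.04$ for $i=j,j+1$. By (9) and (19)–(21),

$$W_{j+1}-W_j=(g_j+g_{j+1})^TPs_j+O(\sqrt\eta D_j)=D_j(2\chi_j-1+\epsilon),\qquad|\epsilon|\le0.1.$$

Thus $W$ falls by at least $0.1D_j$ if $\chi_j\le0.4$, and rises by at least $0.1D_j$ if $\chi_j\ge0.6$. If $0.4<\chi_j<0.6$, then

$$D_j^{-1}\asymp\|p_j\|^2-\|Qp_j\|^2\ge0.3T_j\ge0.1c^{-2}.$$

In this case $\gamma_j^2\lesssim D_j\lesssim c^2$. Since $\chi_j-\chi_{j-1}=c^2/\gamma_j^2$, there are only $O(1)$ such indices.

Let $J$ be the number of indices $j\le k$ with $\chi_j\le0.4$. The sequence $\chi_j$ increases, so summation gives

$$D_j+\dots+D_{J-1}\lesssim\gamma_j^2\quad(j<J),\qquad D_J+\dots+D_j\lesssim\gamma_{j+1}^2\quad(j\ge J).\tag{22}$$

By (20), each of these sums is at most $CD_j$. Removing the term $D_j$ therefore shrinks it by a fixed factor, and

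$$D_j\lesssim2^{-\kappa(j-i)}\gamma_i^2\quad(i\le j<J),\qquad D_i\lesssim2^{-\kappa(j-i)}D_j\quad(J\le i\le j).$$

As $c^2\lesssim D_j\le\eta E$, we obtain $k+1\lesssim\log(1/\lambda)$ and $\sum_j\sqrt{D_j}\lesssim\sqrt{\eta E}$. We also obtain $\zeta_j\asymp\lambda$ for $j<J$, and $\zeta_j\asymp\sqrt{D_j/E}\gtrsim\lambda$ for $j\ge J$.

Put $\varepsilon_j=\lambda\gamma_j\sqrt{T_j}$. Then $\varepsilon_0=\lambda$, $\varepsilon_j=\zeta_j\gamma_j/\sqrt{D_j}$ and $\varepsilon_{j+1}^2=\lambda^2(1+\gamma_{j+1}^2T_j)$. The preceding estimates give

$$\varepsilon_{j+1}\asymp\zeta_j,\qquad\zeta_i\lesssim\zeta_j,\qquad\varepsilon_i\lesssim\varepsilon_j\lesssim\zeta_j\qquad(i\le j).\tag{23}$$

Consequently $\sum_{i\le j}\|s_i\|\lesssim\lambda^{-1}\zeta_j\sum_i\sqrt{D_i}\lesssim\zeta_j$. Comparing both $s_i^Ty_j$ and $s_j^Ty_i$ with $s_i^THs_j$ by (14), we find

$$|s_i^Ty_j-s_j^Ty_i|\lesssim\zeta_j\sqrt{D_iD_j}\qquad(i\le j).\tag{24}$$

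*Step 5: consecutive gradients.* Let $\rho_j=|g_{j+1}^Tg_j|/D_j$. Then $\rho_0=|e_0|\gamma_0^2/D_0\lesssim\varepsilon_0$. For $j\ge1$, (9) and (10) give

$$\xi_j\frac{g_{j+1}^Tg_j}{\gamma_j^2}=e_j-\omega_je_{j-1}+\omega_j\frac{s_{j-1}^Ty_j}{D_{j-1}},$$

$$s_j^Ty_{j-1}=D_j(\xi_j\psi_j+\omega_j-1)=D_j\big((1-\theta_j)\psi_j+O(|e_{j-1}|)\big).$$

Combine these by (24) and multiply by $\gamma_j^2/D_j$. By (20), (21) and (23),

$$\xi_j\frac{g_{j+1}^Tg_j}{D_j}=\omega_j(1-\theta_j)\frac{g_j^Tg_{j-1}}{D_{j-1}}+O(\varepsilon_j).$$

Since $(1+0.2\theta_j)(1-\theta_j)\le1$ and $\rho_{j-1}\lesssim1$, we have $\rho_j\le\rho_{j-1}+C\varepsilon_j$. Hence

$$\rho_j\lesssim\sum_{i\le j}\varepsilon_i,\qquad\sum_{j\le k}(\rho_j+\zeta_j)\lesssim\lambda\log^2(1/\lambda)+\sqrt\eta,\tag{25}$$

where the second bound uses the geometric growth of $\zeta_j$ for $j\ge J$. Its right side tends to zero with $\eta$, because $\lambda^2\le\eta$.

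Now $|\psi_{j+1}|=\rho_jD_j/\gamma_{j+1}^2$. For $j\ge J$ this is $O(\rho_j)$, by (22). For $j<J$,

$$\frac{T_j}{T_{j+1}}|\psi_{j+1}|\le\rho_jD_jT_j\lesssim\rho_j.$$

So (21) and (25) give (17) for $k+1$ when $\eta$ is small. They also show that (6) can hold at $k+1$ only if $k<J$. In that case

$$0.2\gamma_{k+1}^2\le\rho_kD_k\lesssim(k+1)2^{-\kappa k}\lambda\gamma_0^2\lesssim\lambda\gamma_0^2.\qquad\square$$

The errors in (24) may destroy the orthogonality between gradients of different phases. The next lemma shows that orthogonality survives within each phase. It adapts the recurrence used for rounding errors in the Lanczos process [12, 16].

**Lemma 3.3** *If $\eta$ is small enough, depending also on $r$, a slow run has at most $2r$ steps.*

*Proof* Suppose not, and truncate the run so that $k=2r$. Constants may now depend on $r$. Put $\hat g_j=g_j/\gamma_j$ and $b_j=\gamma_j\gamma_{j+1}/D_j$. By (20) and (23),

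$$b_j\lesssim1,\qquad b_j\varepsilon_{j+1}\asymp b_j\zeta_j\lesssim\varepsilon_j.\tag{26}$$

Equation (10) expresses $\hat g_j$ through two steps, and we define $\hat y_j$ with the same coefficients:

$$\hat g_j=\frac{\gamma_j}{\xi_j}\Big(\omega_j\frac{s_{j-1}}{D_{j-1}}-\frac{s_j}{D_j}\Big),\qquad\hat y_j=\frac{\gamma_j}{\xi_j}\Big(\omega_j\frac{y_{j-1}}{D_{j-1}}-\frac{y_j}{D_j}\Big).$$

Terms with index $-1$ are omitted. Then

$$\xi_j\hat y_j=-b_j\hat g_{j+1}+a_j\hat g_j-\omega_jb_{j-1}\hat g_{j-1},\qquad a_j=O(1).$$

By (20), (23) and (24), we have $\hat g_i^T\hat y_j-\hat g_j^T\hat y_i=O(\varepsilon_j)$ for $i<j\le k$.

Define $\Gamma_{ij}=b_i\cdots b_{j-1}|\hat g_i^T\hat g_j|$ for $i<j$. Multiply the last relation by $b_i\cdots b_{j-1}$ and use (26). For $j\ge i+2$ this gives

$$\Gamma_{i,j+1}\lesssim\Gamma_{ij}+\Gamma_{i-1,j}+b_{j-1}^2\Gamma_{i,j-1}+b_i^2\Gamma_{i+1,j}+\varepsilon_i.$$

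For $j=i+1$, the third and fourth terms are replaced by

$$b_i^2\Big|\frac1{\xi_i}-\frac{\omega_{i+1}}{\xi_{i+1}}\Big|\lesssim b_i^2(|\psi_{i+1}|+\zeta_i)\lesssim\rho_i+\varepsilon_i.$$

Also $\Gamma_{i,i+1}=\rho_i\lesssim\varepsilon_i$, by (23) and (25). Induction on $j$, using $\varepsilon_{i-1}\lesssim\varepsilon_i$ and (26), therefore yields

$$|\hat g_i^T\hat g_j|\lesssim\frac{\varepsilon_i}{b_i\cdots b_{j-1}}\qquad(0\le i<j\le k+1).$$

By (22), $b_l\gtrsim\gamma_{l+1}/\gamma_l$ for $l<J$, and $b_l\gtrsim\gamma_l/\gamma_{l+1}$ for $l\ge J$. Hence

$$|\hat g_i^T\hat g_j|\lesssim\begin{cases}\lambda\gamma_i/\gamma_j,&i<j\le J,\\\lambda\sqrt{T_i}\,\gamma_j,&J\le i<j\le k+1.\end{cases}$$

Both bounds are $O(\lambda\sqrt{\eta E}/c)=O(\sqrt\eta)$.

One of the families $\hat g_0,\dots,\hat g_J$ and $\hat g_J,\dots,\hat g_{2r+1}$ has at least $r+2$ members, and its Gram matrix is $I+O(\sqrt\eta)$. By (15), each member lies within $O(\sqrt\eta)$ of the space spanned by $\bar g$ and the range of $P$. This space has dimension $r+1$, which is a contradiction for small $\eta$. □

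**Lemma 3.4** *Let a sufficiently late cycle start at $\bar x$, and let $\ell$ be small and admissible. If the limits of this cycle and the next are at least $2r+1$, the two cycles reduce $f$ by at least $\kappa(c_0\ell+\|g(\bar x)\|^2)$. The same holds with constants independent of $r$ if both limits are at least $C\log(\ell/c_0)$.*

*Proof* Fix $\eta$ as in Lemma 3.3 for the first assertion, and as in Lemma 3.2 for the second. The first step reduces $f$ by at least $\kappa\|g(\bar x)\|^2$, so we may assume (13). By (9), it suffices to show that $\sum D_j>\eta E$ in one of the two cycles.

Otherwise the first cycle is a slow run. It ends within $2\eta\ell$ of $\bar x$, so the second is a slow run too. By Lemma 3.3 or Lemma 3.2, neither reaches its limit, and both must end by (6). Applying Lemma 3.2 twice, the final gradient norm $\gamma$ satisfies

$$c^2/4\le\gamma^2\lesssim\lambda^2\|g(\bar x)\|^2\le\eta\lambda^2E=\eta c^2.$$

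This is impossible for small $\eta$. □

**Theorem 3.1** *Suppose that Assumptions 3.1 and 3.2 hold, and let $N_i=N\ge2r+1$ for all $i$.*

*(i) If $q\le2m$, then $f(x_k)$ and $\|x_k\|$ tend to zero R-linearly.*

*(ii) If $q>2m$, then $f(x_k)=O(k^{-3q/(q-2m)})$.*

*Proof* Let $F_i$ be the value of $f$ at the start $\bar x$ of cycle $i$. Put $t=\|\bar v\|$, $m'=\min\{m,q/2\}$ and $\tau=(q-2m')/3$. By (11), $F_i\lesssim t^q+\|g(\bar x)\|^2$.

The Taylor expansion of $h$ begins with a positive definite form of degree $q$, so Euler's identity gives $c_0\asymp t^{q-1}$. For $t>0$ take $\ell=t^{1+\tau}$. When $\|v-\bar v\|\le\ell$,

$$\|\nabla^2h(v)\|\lesssim t^{q-2}\lesssim c_0/\ell,\qquad\|\varphi''(v)\|^2\lesssim t^{2m'-4}\asymp c_0/\ell^3.$$

Thus $\ell$ is admissible for a fixed $K$. For large $i$, Lemma 3.4 gives

$$F_i-F_{i+2}\gtrsim t^{q+\tau}+\|g(\bar x)\|^2\gtrsim F_i^{1+\tau/q}.\tag{27}$$

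If $t=0$, the first step alone gives (27).

For $\tau=0$, the values $F_i$ decrease geometrically. For $\tau>0$, the quantity $F_i^{-\tau/q}$ increases by at least a fixed amount every two cycles, so $F_i=O(i^{-q/\tau})$. Each cycle has at most $N$ steps, and $\|x\|^q\lesssim f(x)$ by (11). Both assertions follow. □

The hypotheses of (i) can be checked without finding the valley. Suppose that $f(x)\gtrsim\|x\|^q$ near $0$ and $f(v)\lesssim\|v\|^q$ on the null space. Then (11) gives $h(v)\asymp\|v\|^q$ and $\|\varphi(v)\|^2\lesssim\|v\|^q$, so $q\le2m$. For convex functions, it is enough to look at the null space.

**Theorem 3.2** *Let $f\in C^\infty(\mathbb R^n)$ be convex, with unique minimizer $0$, $f(0)=0$ and Hessian rank $r<n$ there. Run Algorithm 1 from any point with $N_i=N\ge2r+1$.*

*(i) If $f(v)\asymp\|v\|^q$ for some $q$ and all small $v$ in the null space, convergence is R-linear. In particular, this holds if $f$ is analytic and $r=n-1$.*

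*(ii) If $r=n-1$, then $f(x_k)=O(k^{-M})$ for every $M$.*

*Proof* We may assume that the run is infinite. The level sets are compact, and each restart step reduces $f$ by a fixed multiple of the squared gradient norm. Hence $x_k\to0$, and Assumption 3.1 holds.

For a unit vector $z$, the function $\Theta(x)=z^T\nabla^2f(x)z$ is nonnegative. For large $C$ and $x$ near $0$,

$$0\le\Theta(x-\nabla\Theta(x)/C)\le\Theta(x)-\|\nabla\Theta(x)\|^2/(2C).$$

This is Glaeser's inequality [8], and it says that

$$\|D^3f(x)[z,z,\cdot]\|^2\lesssim z^T\nabla^2f(x)z.\tag{28}$$

(i) For a unit null vector $z$ we have $z^T\nabla^2f(tz)z\lesssim t^{q-2}$. The function $t\mapsto g(tz)$ and its derivative vanish at zero, and (28) bounds its second derivative by $Ct^{q/2-1}$. So $\|g(v)\|\lesssim\|v\|^{q/2+1}$. Taking $x=v$ in (11) gives $\|\varphi(v)\|\lesssim\|v\|^{q/2+1}$ and $h(v)=f(v)+O(\|v\|^{q+2})$. Theorem 3.1(i) applies.

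(ii) Identify the null space with $\mathbb R$. By (i), we may assume that $f$ vanishes to infinite order along it. So does the convex function $h$, because $0\le h(v)\le f(v)$.

Fix an integer $M\ge2$. Say $\bar v>0$, and put $\ell=c_0^{1/M}$. For small $\bar v$ we have $\ell\le\bar v$, so $0\le h'\le c_0$ on $[\bar v-\ell,\bar v]$. On $[\bar v-\ell,\bar v+\ell]$, the Taylor polynomial of $h'$ of degree $M-1$ at $\bar v$ has error $O(c_0)$, and its derivative has error $O(c_0/\ell)$. After rescaling, equivalence of norms on polynomials gives $h''\lesssim c_0/\ell$ on this whole interval.

Next, $h''=\pi'^T\nabla^2f(\pi)\pi'$. Differentiating $\nabla_uf(\pi(v))=0$ twice and using (28) gives $\|\varphi''\|^2\lesssim h''$. Hence $\ell$ is admissible.

Convexity gives $h(\bar v)\le c_0$, so $F_i\lesssim c_0+\|g(\bar x)\|^2$. Lemma 3.4 now yields $F_i-F_{i+2}\gtrsim F_i^{1+1/M}$. The case $\bar v<0$ is symmetric, and for $\bar v=0$ the first step suffices. Therefore $F_i=O(i^{-M})$. □

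The contraction factor obtained from Lemma 3.3 depends on $r$. Growing cycle limits remove this dependence at the cost of one logarithm, giving an iteration count of the same order as the gradient count in [6].

**Theorem 3.3** *Suppose that Assumptions 3.1 and 3.2 hold with $q\le2m$, and take $N_i=i$. Then $f(x_k)=O(\exp(-\kappa\sqrt k))$. The constant $\kappa$ depends only on $q,\delta,\sigma,\mu$, the lower constant in Assumption 3.2, and the operator norms of the derivatives of $f$ at $0$ up to order $q$.*

*Proof* Follow the proof of Theorem 3.1 with $\tau=0$. Implicit differentiation bounds the required derivatives of $\varphi$, $h$ and $A$ in terms of the listed quantities.

If $\|g(\bar x)\|^2\ge t^q$, the first step gives (27). Otherwise $F_i\lesssim t^q\lesssim c_0/\ell$, and the second part of Lemma 3.4 gives (27) whenever $i\ge C\log(1/F_i)$. For all large $i$, therefore,

$$F_{i+2}\le\max\{(1-\kappa)F_i,\ \exp(-i/C)\}.$$

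So $F_i$ decays geometrically. The first $i$ cycles contain at most $i^2$ steps, which proves the theorem. □

## Sharpness of the results

The constant in (27) is the same for all runs that stay in a small neighbourhood of the minimizer, so the bound in Theorem 3.1(ii) is uniform over such runs. We first show that, for one null direction, its exponent cannot be improved by any method that moves along segments on which $f$ is nonincreasing. This is the case $\Lambda=1$ below.

**Theorem 4.1** *Let $0$ be a strict local minimizer of a smooth $f$ with $f(0)=0$ and $r=n-1$. Suppose that Assumption 3.2 holds with $q>2m$, and fix $\Lambda\ge1$. There are $\kappa>0$ and starting points $x^{(k)}\to0$ with the following property for large $k$. Every polygonal path from $x^{(k)}$ with $k$ segments, along which the total variation of $f$ is at most $\Lambda f(x^{(k)})$, ends at a point where $f\ge\kappa k^{-3q/(q-2m)}$.*

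*Proof* Start at $\pi(a)$ with $a>0$ small, and put $W=a^{q/2}$. Along the path $f\lesssim a^q$. The path therefore stays near $0$, with $|v|\lesssim a$ and $\|w\|\lesssim W$. Suppose that it reaches $v=a/2$, and cut it at the first such point.

Parametrize one segment by $t\in[0,1]$. Let $\epsilon a$ be the absolute change of $v$ on it, let $V$ be the variation of $f$, and put $B=a^m\epsilon^2$. We have $\varphi(v)=\varphi_0v^m+O(v^{m+1})$ with $\varphi_0\ne0$, and $v\asymp a$. Hence

$$\|\ddot w\|\asymp-\varphi_0^T\ddot w\asymp B,\qquad\|w^{(3)}\|+\|w^{(4)}\|\lesssim B\epsilon.$$

A second difference of $\varphi_0^Tw$ gives $B\lesssim W$. So $\|\dot w\|\lesssim W$, and the segment has length $O(\epsilon+W)$. Leibniz's rule applied to (11) gives

$$\frac{d^4f}{dt^4}=6\ddot w^TA\ddot w+O\big(WB(\epsilon+W)+W^2(\epsilon+W)^2\big)\ge\kappa B^2-CW^2(\epsilon^2+W^2).$$

A fourth difference shows that the left side is $O(V)$ at some point. With $\beta=a^{q-2m}\ge W^2$, we obtain $\epsilon^4\lesssim\beta V/a^q+\beta\epsilon^2+\beta^2$, and so

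$$\epsilon\lesssim(\beta V/a^q)^{1/4}+\beta^{1/2}.$$

Summing over the segments, with $\sum V\lesssim a^q$ and Hölder's inequality, gives

$$\tfrac12\le\sum\epsilon\lesssim\beta^{1/4}k^{3/4}+\beta^{1/2}k.$$

Choose $a$ so that $\beta$ is a sufficiently small fixed multiple of $k^{-3}$. The last inequality then fails. Hence the path ends with $v>a/2$, where $f\gtrsim a^q\asymp k^{-3q/(q-2m)}$. □

We next show that the single order in Theorem 3.2(i) cannot be dropped. In the variables $(a,b,z)$, put

$$L_1=a+b,\qquad L_2=a-\tfrac53b,\qquad S(a,b)=\frac{L_1^4+9L_2^4}{32}.$$

**Theorem 4.2** *Let $q\ge6$ be even and $f=S(a,b)+z^q/q$. There are starting points arbitrarily close to $0$ from which Algorithm 1, with exact line searches, satisfies (3) and has $f(x_k)\asymp k^{-3q/(q-4)}$. The run is the same for all coefficients (7) and all limits $N_i\ge2$, and it is also a run of the original method of [9].*

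*Proof* Consider first $F_0=S(a,b)+z$. From $(\frac54,\frac34,0)$, two exact steps lead to $(-\frac14,-\frac34,-\frac32)$ and $(-\frac54,-\frac34,-\frac52)$. Indeed,

$$g_0=(1,1,1),\qquad g_1=(1,-2,1),\qquad d_1=-(3,0,3),\qquad g_2=(-1,-1,1).$$

After an exact restart step, all the formulas (7) agree and (6) fails. The two decreases are $\frac38D_0$ and $\frac{13}{32}D_1$, so (3) holds strictly. Also $g_2^Tg_1=2>0.2\|g_2\|^2$, so the method restarts after two steps. Since $S$ is even, the next cycle is the mirror image of this one.

Now perturb the start to $(L_1,L_2)=(2+\epsilon_1,\epsilon_2)$ and work to first order. The first step preserves $L_1+3L_2$, and the condition $g_1^Tg_0=0$ places its end at

$$(L_1,L_2)=\big(-1+\tfrac32\epsilon_1+\tfrac32\epsilon_2,\ 1-\tfrac16\epsilon_1+\tfrac12\epsilon_2\big).$$

The second direction is parallel to $(1+\epsilon_1+\frac34\epsilon_2,\ -\frac12\epsilon_1+\frac34\epsilon_2,\ 1)$. The second step ends at $(L_1,L_2)=-(2+\epsilon_1',\epsilon_2')$, where

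$$\begin{pmatrix}\epsilon_1'\\\epsilon_2'\end{pmatrix}=\begin{pmatrix}-1/3&-1\\8/3&-2\end{pmatrix}\begin{pmatrix}\epsilon_1\\\epsilon_2\end{pmatrix}.\tag{29}$$

Both eigenvalues have modulus $\sqrt{10/3}$.

Return to $f$, and let a cycle start with third coordinate $\bar z>0$. Put $\varrho=\bar z^{(q-1)/3}$ and $\zeta=\bar z^{(q-4)/3}$, and substitute $(a,b)=\varrho Y$ and $z=\bar z+\varrho Z$. Then

$$f=\frac{\bar z^q}q+\varrho^4F_\zeta(Y,Z),\qquad F_\zeta(Y,Z)=S(Y)+\frac{(1+\zeta Z)^q-1}{q\zeta}.$$

The function $F_\zeta$ is polynomial in $\zeta$ and reduces to $F_0$ at $\zeta=0$. This change of scale does not affect exact steps, (3) or (6).

Both line minima found above are nondegenerate. Hence the point $(Y_2,Z_2)$ reached from $(Y,0)$ depends smoothly on $(Y,\zeta)$ near $((\frac54,\frac34),0)$, and the strict inequalities persist. After reflection and rescaling, one cycle is the smooth map

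$$Y'=-Y_2(1+\zeta Z_2)^{-(q-1)/3},\qquad\zeta'=\zeta(1+\zeta Z_2)^{(q-4)/3}.$$

At its fixed point $((\frac54,\frac34),0)$, the eigenvalues are $1$ and those of (29).

The centre manifold theorem [10, Chap. 5] gives a locally invariant $C^1$ manifold tangent to the spectral subspace for the eigenvalues of modulus one. Here it is a curve that can be parametrized by $\zeta$. On this curve,

$$\zeta'=\zeta-\big(\tfrac56(q-4)+o(1)\big)\zeta^2.$$

An orbit that starts on it with small $\zeta>0$ stays on it and has $\zeta_i\asymp1/i$. At the start of cycle $i$,

$$f=\bar z^q\big(1/q+O(\zeta_i)\big)\asymp i^{-3q/(q-4)}.$$

Every cycle has two steps and $f$ decreases, so the theorem follows. □

## Conclusion

With one secant correction and a fixed restart limit of at least $2r+1$, hybrid conjugate gradient methods converge linearly at isolated convex minimizers whose null directions share any finite order. At nonconvex minimizers of order $q$ along the valley, convergent runs keep this rate when $q\le2m$. For one null direction, the exponent obtained when $q>2m$ is the best possible for monotone polygonal paths in the worst case. Null directions of different orders can cause sublinear convergence, even for a convex polynomial.

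We have not bounded the number of function evaluations inside the line searches, nor shown that $2r+1$ is the smallest sufficient limit. The positive results do not cover the method with Powell's test as its only restart.
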